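\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Staying in the Tube: A Short Proof that\\ ZO Methods Inherit FO Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farzin, Braun and Shames showed that the averaged iterates of Gaussian zeroth-order (ZO) gradient descent, heavy ball, Nesterov's method and regularised gradient descent approach a small neighbourhood of the solution at the rate of the corresponding first-order (FO) method. Their proof combines four fluctuation estimates, two input-to-state stability (ISS) theorems, and converse Lyapunov theorems. We obtain all four results from one short induction, which shows that the ZO iterate stays, in mean square, in a tube of constant radius around the FO iterate. The argument uses no Lyapunov function and no FO convergence theorem. It covers the whole original parameter range and every initial condition, and it bounds the random iterates as well as their mean. It also allows the variance of the oracle to be unbounded, as it is for every strongly convex objective. We give a short common proof of the two ISS theorems as well.
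\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}\label{eq:main}
\min_{x\in\R^n}\ f(x),
\end{equation}
where $f:\R^n\to\R$ has an $L$-Lipschitz gradient, $L>0$, and can be accessed only through its values. A zeroth-order (ZO) method for~\eqref{eq:main} runs a first-order (FO) method with a random finite difference in place of $\nabla f$. The main result of Farzin, Braun and Shames~\cite[Thms.~3--6]{FBS26} says that, in expectation, this substitution preserves the decay rate, up to a neighbourhood of the solution that can be made arbitrarily small. It covers gradient descent (GD), the heavy ball method (HB), Nesterov's accelerated gradient (NAG), and $L_2$-regularised GD. We give a simpler proof.

\textit{Motivation:} The classical bounds for ZO methods with one random direction per step lose a factor of order $n$ in the number of iterations~\cite{NS17}. In~\cite{FBS26}, the dimension enters through the final accuracy instead, and this accuracy can be improved by sampling more directions in parallel. A short proof makes it easier to see which property of an algorithm is responsible.

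\textit{The choice of reference trajectory:} The proof in~\cite{FBS26} is built around the mean of the ZO iterates. The mean obeys no closed recursion, so the fluctuations about it are first bounded for each algorithm. The mean is then viewed as a perturbed FO trajectory, and an input-to-state stability (ISS) theorem is applied. This needs a Lyapunov function, which in three of the four cases comes from a converse theorem. We take the FO trajectory itself as the reference. Once the ZO iterate is known to stay near it, every convergence estimate for the FO method transfers by the triangle inequality.

\textit{Related work:} Comparing noisy and noise-free trajectories of a contraction is an established idea. The closest result we know is Pham's discrete stochastic contraction theorem~\cite[Cor.~1]{Pha08}, which treats centred Gaussian noise of bounded intensity; our induction is a variant that admits bias, growing variance and a two-step recursion. For GD, the one-step estimate is the familiar one for stochastic gradient descent. Two runs of an optimiser are also compared in the stability analysis of~\cite{HRS16}, extended to small momentum in~\cite{RAC18}. Induction is used to handle multiplicative noise in contractive stochastic approximation in~\cite{Cha26}. Direct analyses of biased gradient descent and of noisy momentum methods appear in~\cite{AS20} and~\cite{CGZ19}. On the ISS side, the standard Lyapunov argument is that of~\cite{JW01}. It is adapted to perturbed GD in~\cite{CJSB25}, and the ISS theorems of~\cite{FBS26} are applied to deterministic oracles in~\cite{FPBS26}. Our tools are therefore standard. The contribution is a reduction that lets one elementary estimate replace the whole argument of~\cite{FBS26}; see Appendix~\ref{app:comparison}.

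\textit{Contributions:}\\
\hspace*{0.2cm}(i) We show that the four parameter conditions of~\cite{FBS26} imply one Lipschitz inequality (Lemma~\ref{lem:contraction}), and that this inequality confines the ZO iterates to a tube around the FO iterates (Theorem~\ref{thm:tube}).\\
\hspace*{0.2cm}(ii) We deduce~\cite[Thms.~3--6]{FBS26} globally, in mean square, and with an explicit linear gain. The same induction applies when the variance is bounded only on a ball (Theorem~\ref{thm:rates}).\\
\hspace*{0.2cm}(iii) Although we do not need them for (ii), we prove the general ISS results~\cite[Thms.~1--2]{FBS26} together, without their comparison lemma (Theorem~\ref{thm:ISS}).

\textit{Outline:} Section~\ref{sec:pre} describes the algorithms and the oracle. Section~\ref{sec:main} states the results, Section~\ref{sec:example} examines their sharpness on an example, and Section~\ref{sec:conc} concludes. The proofs are in Appendices~\ref{app:pre} and~\ref{app:main}.

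\textit{Notation:} We write $\|\cdot\|$ for the Euclidean norm and $\B_R(x)$ for the closed ball of radius $R$ about $x$. For a random vector, $\rms{X}=(E\|X\|^2)^{1/2}$. This is a norm, and $\|EX\|\le\rms{X}$. The class $\KK$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\KK_\infty$ of the unbounded ones. A function $\zeta(a,k)$ is of class $\KL$ if it is of class $\KK$ in $a$ and decreases to $0$ in $k$. We specify such functions at integers $k$ and interpolate linearly.

\section{Preliminaries}\label{sec:pre}

This section puts the four algorithms in a common form and records what we need about the oracle.

\subsection{Algorithms as dynamical systems}

Fix a step size $h>0$, a momentum $m\ge0$, and initial points $x_{-1},x_0\in\R^n$. Each FO method has the form
\begin{equation}\label{eq:FO}
x_{k+1}=F(x_k,x_{k-1}),\qquad
F(x,y)=cx+m(x-y)-h\nabla f\bigl(x+\theta(x-y)\bigr),
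\end{equation}
with $(c,m,\theta)$ as in Table~\ref{tab:methods}. We denote its query points by $p_k=x_k+\theta(x_k-x_{k-1})$. For GD, HB and NAG, $f$ is assumed to be $\beta$-strongly convex, and we set
\[
\ell(a)=\sqrt{a^2-2ah\beta+h^2L^2}\qquad(a\ge0).
\]
Regularised GD is GD applied to $f(x)+\frac{1-c}{2h}\|x\|^2$ with $c\in[0,1)$. Here $f$ need not be convex.

\begin{table}[ht]
\centering
\caption{The four methods. The constants $\rho$ are those of~\cite{FBS26}, where $L$ is written $L_1$ and, for HB and NAG, $(h,m)$ is written $(h_1,h_2)$.}\label{tab:methods}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Method & $(c,m,\theta)$ & $\rho$ & $\kappa$\\
\midrule
GD & $(1,0,0)$ & $1-h\beta+2h^2L^2$ & $\ell(1)$\\
HB & $(1,m,0)$ & $(1+2m)^2-h(1+m)\beta+4hmL+2h^2L^2$ & $\ell(1+m)+m$\\
NAG & $(1,m,m)$ & $(1+2m)^2(1-h\beta+2h^2L^2)$ & $(1+2m)\ell(1)$\\
Regularised GD & $(c,0,0)$ & $c^2+4chL+2h^2L^2$ & $c+hL$\\
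\bottomrule
\end{tabular}
\end{table}

In each row, the parameter condition of~\cite{FBS26} is exactly $\rho<1$. For GD it reads $h<\beta/(2L^2)$, and for regularised GD it reads $h<(\sqrt{2(1+c^2)}-2c)/(2L)$.

\subsection{Gaussian smoothing}

For $\mu>0$ and $u\sim\mathcal N(0,I)$, the two-point oracle is
\[
g_\mu(x)=\frac{f(x+\mu u)-f(x)}{\mu}\,u .
\]
Its mean is $\nabla f_\mu(x)$, where $f_\mu(x)=Ef(x+\mu u)$~\cite{NS17}. The ZO iterates $\tilde x_k$ start from the same points $x_{-1},x_0$. They follow~\eqref{eq:FO} with the gradient replaced by the average of $t\ge1$ fresh independent copies of $g_\mu(\tilde p_k)$, where $\tilde p_k=\tilde x_k+\theta(\tilde x_k-\tilde x_{k-1})$. Put
\[
s(x)=\rms{g_\mu(x)-\nabla f_\mu(x)},\qquad b=\tfrac12\mu L(n+3)^{3/2}.
\]

\begin{lemma}\label{lem:oracle}
For every $x\in\R^n$,
\[
\|\nabla f_\mu(x)-\nabla f(x)\|\le b
\qquad\text{and}\qquad
\bigl|\,s(x)-\sqrt{n+1}\,\|\nabla f(x)\|\,\bigr|\le b .
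\]
\end{lemma}

The first bound is~\cite[Lem.~3]{NS17}, and the same Taylor expansion gives the second. The standing assumption of~\cite{FBS26} is that $s\le\sigma$. If $f$ is strongly convex, Lemma~\ref{lem:oracle} shows that this cannot hold on all of $\R^n$. It is remarked in~\cite{FBS26} that a bound on a ball suffices, but this needs an argument, since the random iterates can leave the ball. We cover both readings with the following condition.

\begin{assumption}\label{ass:var}
The constants $\sigma,\tau\ge0$ satisfy $s(x)\le\sigma+\tau\|x-p_k\|$ for all $x\in\R^n$ and $k\ge0$.
\end{assumption}

The uniform bound is the case $\tau=0$. By Lemma~\ref{lem:oracle}, suitable constants exist whenever the deterministic sequence $(p_k)$ is bounded.

\section{ZO methods in a tube around FO methods}\label{sec:main}

We first compare the two trajectories and then read off the convergence results. The last subsection, on general perturbed systems, is independent of the others.

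\subsection{Contraction and tracking}

The following inequality is the only place where the four algorithms are treated separately.

\begin{lemma}\label{lem:contraction}
For each method in Table~\ref{tab:methods}, $\kappa^2\le\rho$, and there are $a_0,a_1\ge0$ with $a_0+a_1=\kappa$ such that
\begin{equation}\label{eq:lip}
\|F(x,y)-F(x',y')\|\le a_0\|x-x'\|+a_1\|y-y'\|\qquad\forall\,x,y,x',y'\in\R^n .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:tube}
Let $\kappa<1$ and let Assumption~\ref{ass:var} hold. Set
\[
\omega=\frac{h}{\sqrt{t(1-\kappa^2)}},\qquad \eta=(1+2\theta)\tau\omega .
\]
If $\eta<1$, which is automatic when $\tau=0$, then
\begin{equation}\label{eq:tube}
\rms{\tilde x_k-x_k}\le r:=\frac1{1-\eta}\Bigl(\frac{hb}{1-\kappa}+\omega\sigma\Bigr)\qquad\forall\,k\ge-1 .
\end{equation}
\end{theorem}

In one step, the update shrinks the radius of the tube by the factor $\kappa$, the bias adds at most $hb$, and the noise adds an orthogonal term. The radius $r$ is chosen so that the result is again at most $r$.

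\subsection{Gradient descent, momentum and regularisation}

The neighbourhoods in~\cite[Thms.~3--6]{FBS26} have radius $\alpha(Q)$ for some $\alpha\in\KK$, where in all four cases
\begin{equation}\label{eq:Q}
Q=hb+(1+2\theta)h^2L\sigma\sqrt{\frac{2}{t(1-\rho)}} .
\end{equation}
Those theorems assert that, if $\rho<1$, $\mu$ and $Q$ are small and $t$ is large, then $E\tilde x_k$ approaches this neighbourhood at the rate of the FO method. Part (i) of the next theorem contains all four. Part (ii) treats the local form of the variance assumption.

\begin{theorem}\label{thm:rates}
Consider any method in Table~\ref{tab:methods} with $\rho<1$, and any initial points. Then $x_k$ converges exponentially to the unique $x^e$ with $F(x^e,x^e)=x^e$. With $C=\max\{\frac1{1-\kappa},\frac1{hL}\}$, the estimate
\begin{equation}\label{eq:rates}
\|E\tilde x_k-x^e\|\le\rms{\tilde x_k-x^e}\le\|x_k-x^e\|+\alpha(Q)\qquad\forall\,k\ge-1
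\end{equation}
holds in each of the following cases.
\begin{itemize}
\item[(i)] If $s\le\sigma$ on $\R^n$, it holds for all $\mu>0$ and $t\ge1$, with $\alpha(Q)=CQ$.
\item[(ii)] If $s\le\sigma$ on a ball $\B_R(x^e)$, $R>0$, that contains every $p_k$, it holds with $\alpha(Q)=6CQ$ whenever
\begin{equation}\label{eq:tbar}
t\ge\frac{4(1+2\theta)^2h^2L^2(n+1)}{1-\kappa^2}.
\end{equation}
For GD, HB and NAG, \eqref{eq:tbar} follows from $Q\le\bar q:=\beta R/\bigl(2(1+2\theta)LC\bigr)$.
\end{itemize}
\end{theorem}

The transient term in~\eqref{eq:rates} is the actual error of the FO method. Hence any local or global decay estimate for that method passes to the ZO method with the same rate and the same prefactor. Neither $C$ nor $\bar q$ depends on $n$. For the stacked state $(x_{k-1},x_k)$ used in~\cite{FBS26} for HB and NAG, \eqref{eq:rates} gives the same estimate with $\sqrt2\,\alpha$ in place of $\alpha$.

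The variance hypothesis in (ii) can always be met. The sequence $(p_k)$ converges, so it lies in some $\B_R(x^e)$, and Lemma~\ref{lem:oracle} allows $\sigma=b+\sqrt{n+1}\max_{\B_R(x^e)}\|\nabla f\|$. With this choice, $Q\to0$ as $\mu\to0$ and $t\to\infty$.

\subsection{General perturbed systems}

The next statement combines~\cite[Thms.~1--2]{FBS26}. As in the revised version of that paper and in~\cite[Prop.~1]{FPBS26}, the map is assumed continuous at the equilibrium. Remark~\ref{rem:cont} shows that this hypothesis cannot be dropped.

\begin{theorem}\label{thm:ISS}
Let $w:\R^n\to\R^n$ be continuous at $z^e=w(z^e)$. Let $V:\R^n\to[0,\infty)$ be locally Lipschitz, and suppose that, for some $R>0$ and $\alpha_1,\alpha_2,\alpha_3\in\KK_\infty$,
\[
\alpha_1(\|z-z^e\|)\le V(z)\le\alpha_2(\|z-z^e\|),\qquad V(w(z))\le V(z)-\alpha_3(\|z-z^e\|)
\]
on $\B_R(z^e)$. Then there are $\bar r,\bar q>0$, $\zeta\in\KL$ and $\gamma\in\KK$ such that every solution of $z_{k+1}=w(z_k)+q_k$ with $z_0\in\B_{\bar r}(z^e)$ and $\sup_k\|q_k\|\le\bar q$ satisfies
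\[
\|z_k-z^e\|\le\zeta(\|z_0-z^e\|,k)+\gamma\Bigl(\max_{0\le j\le k}\|q_j\|\Bigr)\qquad\forall\,k\ge0 .
\]
If $\alpha_i(a)=c_ia^2$ for $i=1,2$, and $V(w(z))\le(1-\varepsilon)V(z)$ on $\B_R(z^e)$ with $\varepsilon\in(0,1)$, then one can take $\zeta(a,k)=\sqrt{c_2/c_1}\,(1-\varepsilon)^{k/2}a$.
\end{theorem}

The proofs in~\cite{JW01,FBS26} split the trajectory at the time it enters a small sublevel set. We avoid this by making the scalar comparison map concave, a standard kind of manipulation of comparison functions (see the survey~\cite{Kel14}). The map is then subadditive, and $V(z_k)$ stays below the unperturbed comparison sequence plus a constant.

\section{An illustrative example}\label{sec:example}

The condition $\eta<1$ in Theorem~\ref{thm:tube} cannot be relaxed in general. Take GD with $f(x)=\frac12\|x\|^2$ and $0<h<1$, so that $\kappa=1-h$. Here $g_\mu(x)=\langle x,u\rangle u+\frac\mu2\|u\|^2u$. The first term is even in $u$ and the second is odd, so
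\[
s(x)^2=(n+1)\|x\|^2+s(0)^2,\qquad s(0)>0 .
\]
Assumption~\ref{ass:var} holds with $\tau=\sqrt{n+1}$ and $\sigma=s(0)+\tau\|x_0\|$, and
\[
E\|\tilde x_{k+1}\|^2=\bigl(\kappa^2+\eta^2(1-\kappa^2)\bigr)E\|\tilde x_k\|^2+h^2s(0)^2/t .
\]
The second moments are therefore bounded exactly when $\eta<1$, that is, when $t>(n+1)h/(2-h)$. By contrast, $E\tilde x_k=x_k$ for every $t$. At a fixed step size, control of the random iterates thus requires of order $n$ directions per step, although the mean does not show this. Mean-square stability of ZO methods on general quadratics is studied in~\cite{SZL26}.

\section{Conclusion and future directions}\label{sec:conc}

Under the parameter conditions of~\cite{FBS26}, each of the four updates is a contraction in the sense of~\eqref{eq:lip}. This keeps the ZO trajectory close to the FO trajectory, and the transfer of rates follows. Like the original condition $\rho<1$, our condition $\kappa<1$ restricts the momentum and excludes the usual accelerated tuning on ill-conditioned problems. It would be interesting to have an equally short argument for that tuning, and a version of~\eqref{eq:tube} with sharp tail bounds.

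\appendix

\section{Comparison with prior work}\label{app:comparison}

Table~\ref{tab:comparison} lists the steps in the proof of~\cite[Thms.~3--6]{FBS26} and what takes their place here.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab:comparison}
\smallskip
\begin{tabular}{@{}ll@{}}
\toprule
In~\cite{FBS26} & In this paper\\
\midrule
Smoothing bias bound, quoted from~\cite{NS17} & Lemma~\ref{lem:oracle}\\
Four fluctuation estimates (Lemmas 2--5) & Lemma~\ref{lem:contraction} and one induction\\
Convergence theorems for GD, HB and NAG & Banach's fixed point theorem\\
Converse Lyapunov theorems & Not needed\\
Comparison lemma and two ISS theorems & The triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

A proof through the mean-square bound of~\cite{Pha08} would need a quadratic metric in which each momentum method contracts, and further arguments for the bias and the unbounded variance. Bounding two consecutive errors by the same radius removes the need for a metric, and the bias and variance enter the same induction step.

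\section{Proof of the lemma of Section~\ref{sec:pre}}\label{app:pre}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $a=\nabla f(x)$. Since $\nabla f$ is $L$-Lipschitz,
\[
g_\mu(x)=\langle a,u\rangle u+W,\qquad\|W\|\le\tfrac12\mu L\|u\|^3 .
\]
As $E\|u\|^6=n(n+2)(n+4)\le(n+3)^3$, we have $\rms{W}\le b$. Hence $\|EW\|\le b$ and $\rms{W-EW}\le b$. The vector $\langle a,u\rangle u$ has mean $a$ and, by rotation invariance, second moment $\|a\|^2E[u_1^2\|u\|^2]=(n+2)\|a\|^2$. Thus $\rms{\langle a,u\rangle u-a}=\sqrt{n+1}\,\|a\|$, and both claims follow from the triangle inequality.
\end{proof}

\section{Proofs of the results of Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
For regularised GD, take $(a_0,a_1)=(c+hL,0)$. In the other cases, strong convexity gives $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\beta\|x-x'\|^2$. Expanding the square then shows that $G_a(x)=ax-h\nabla f(x)$ is $\ell(a)$-Lipschitz for $a\ge0$. We read off
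\[
\begin{array}{lll}
\text{GD:} & F(x,y)=G_1(x), & (a_0,a_1)=(\ell(1),\,0),\\[2pt]
\text{HB:} & F(x,y)=G_{1+m}(x)-my, & (a_0,a_1)=(\ell(1+m),\,m),\\[2pt]
\text{NAG:} & F(x,y)=G_1((1+m)x-my),\quad & (a_0,a_1)=((1+m)\ell(1),\,m\ell(1)).
\end{array}
\]
Except for HB, $\kappa^2\le\rho$ follows by comparing terms in Table~\ref{tab:methods}. For HB, we use $\ell(1+m)\le1+m+hL$ in the cross term:
\[
\kappa^2\le\ell(1+m)^2+2m(1+m+hL)+m^2
=(1+2m)^2-2h(1+m)\beta+2hmL+h^2L^2\le\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tube}]
The definition of $r$ says that
\[
r=A+B,\qquad\text{where}\quad A=\frac{hb}{1-\kappa},\quad B=\omega\bigl(\sigma+(1+2\theta)\tau r\bigr).
\]
The bound~\eqref{eq:tube} holds at the indices $-1$ and $0$, where the iterates agree. Suppose that it holds at $k-1$ and $k$. Let $v$ be the averaged oracle at step $k$ minus $\nabla f_\mu(\tilde p_k)$. Then $\tilde x_{k+1}-x_{k+1}=Y-hv$, where
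\[
Y=F(\tilde x_k,\tilde x_{k-1})-F(x_k,x_{k-1})-h\bigl(\nabla f_\mu(\tilde p_k)-\nabla f(\tilde p_k)\bigr).
\]
By~\eqref{eq:lip} and Lemma~\ref{lem:oracle},
\[
\rms{Y}\le\kappa r+hb=A+\kappa B .
\]
Given the past, $v$ has mean zero and second moment $s(\tilde p_k)^2/t$. Since $\rms{\tilde p_k-p_k}\le(1+2\theta)r$, Assumption~\ref{ass:var} gives
\[
h\rms{v}\le\frac{h}{\sqrt t}\bigl(\sigma+(1+2\theta)\tau r\bigr)=\sqrt{1-\kappa^2}\,B .
\]
The vector $Y$ is determined by the past, so $E\langle Y,v\rangle=0$. Therefore
\[
\rms{\tilde x_{k+1}-x_{k+1}}^2\le(A+\kappa B)^2+(1-\kappa^2)B^2=A^2+2\kappa AB+B^2\le r^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Lemma~\ref{lem:contraction}, $\kappa<1$, so $x\mapsto F(x,x)$ is a contraction and has a unique fixed point $x^e$. By~\eqref{eq:lip}, $\|x_{k+1}-x^e\|\le\kappa\max\{\|x_k-x^e\|,\|x_{k-1}-x^e\|\}$, so $x_k\to x^e$ exponentially. By the triangle inequality, it remains to apply Theorem~\ref{thm:tube} and check that $r\le\alpha(Q)$. Since $\kappa^2\le\rho$, comparing terms with~\eqref{eq:Q} gives
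\begin{equation}\label{eq:CQ}
\frac{hb}{1-\kappa}+\omega\sigma\le CQ .
\end{equation}

\textbf{Item (i):} Take $\tau=0$. Then~\eqref{eq:CQ} is the required bound.

\textbf{Item (ii):} Applying Lemma~\ref{lem:oracle} at $x$ and at $p_k$ gives
\[
s(x)\le s(p_k)+2b+\sqrt{n+1}\,L\|x-p_k\| .
\]
Thus Assumption~\ref{ass:var} holds with $\sigma+2b$ in place of $\sigma$ and with $\tau=\sqrt{n+1}\,L$. Condition~\eqref{eq:tbar} is equivalent to $\eta\le\frac12$. Since $\omega\le h/(1-\kappa)$, it yields
\[
r\le2\Bigl(\frac{3hb}{1-\kappa}+\omega\sigma\Bigr)\le6CQ .
\]
For GD, HB and NAG we have $\nabla f(x^e)=0$, so $\|\nabla f\|\ge\beta R$ on the boundary of $\B_R(x^e)$. Lemma~\ref{lem:oracle} then gives $\sqrt{n+1}\,\beta R\le\sigma+b$. Hence $Q\le\bar q$ implies
\[
\eta\le\frac{(1+2\theta)L}{\beta R}\,\omega(\sigma+b)\le\frac{(1+2\theta)L}{\beta R}\,CQ\le\frac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ISS}]
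Translate so that $z^e=0$, and write $\B_R=\B_R(0)$. Let $M>0$ be a Lipschitz constant of $V$ on $\B_R$. Choose $R'\in(0,R]$ with $w(\B_{R'})\subset\B_{R/2}$, and put $\bar v=\alpha_1(R')$. Then $S=\{z\in\B_R:V(z)\le\bar v\}$ is contained in $\B_{R'}$. Define
\[
\psi(v)=\int_0^v\min\Bigl\{\frac12,\ \frac{\alpha_3(\alpha_2^{-1}(\xi))}{\bar v}\Bigr\}\,d\xi,
\]
which is at most $\alpha_3(\alpha_2^{-1}(v))$ for $v\le\bar v$. In the exponential case, take $\psi(v)=\varepsilon v$ instead. In both cases, $\psi$ and $\varphi(v)=v-\psi(v)$ belong to $\KK_\infty$, and $V(w(z))\le\varphi(V(z))$ on $S$. Moreover, $\varphi$ is concave with $\varphi(0)=0$, and hence subadditive.

Set $\bar r=\alpha_2^{-1}(\bar v)\le R'$ and $\bar q=\min\{R/2,\psi(\bar v)/M\}$. Then $\B_{\bar r}\subset S$. If $z\in S$ and $\|q\|\le\bar q$, both $w(z)$ and $w(z)+q$ lie in $\B_R$, and
\[
V(w(z)+q)\le\varphi(V(z))+M\|q\|\le\varphi(\bar v)+\psi(\bar v)=\bar v .
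\]
So the solution stays in $S$. Fix $k$, let $\delta=\max_{0\le j\le k}\|q_j\|$ and $d=\psi^{-1}(M\delta)$, and write $\varphi^j$ for the $j$th iterate of $\varphi$. For $j<k$, a bound $V(z_j)\le a+d$ with $a\ge0$ implies
\[
V(z_{j+1})\le\varphi(a+d)+M\delta\le\varphi(a)+\varphi(d)+\psi(d)=\varphi(a)+d .
\]
By induction,
\[
\alpha_1(\|z_k\|)\le V(z_k)\le\varphi^k(\alpha_2(\|z_0\|))+\psi^{-1}(M\delta).
\]
For each $v$, the sequence $\varphi^k(v)$ decreases to a fixed point of $\varphi$, which must be $0$. A sum of two terms is at most twice the larger, so we may take $\zeta(a,k)=\alpha_1^{-1}(2\varphi^k(\alpha_2(a)))$ and $\gamma(\delta)=\alpha_1^{-1}(2\psi^{-1}(M\delta))$. In the exponential case the last display gives $c_1\|z_k\|^2\le(1-\varepsilon)^kc_2\|z_0\|^2+M\delta/\varepsilon$. Taking square roots yields the stated $\zeta$, with $\gamma(\delta)=\sqrt{M\delta/(\varepsilon c_1)}$.
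\end{proof}

\section{Complementary remarks}\label{app:remarks}

None of the following is used in the proofs above.

\begin{remark}[Dependence on the step size]
For GD with $h<\beta/(2L^2)$, we have $1-\kappa^2\ge\frac32h\beta$ and $1-\kappa\ge\frac34h\beta$. The radius in~\eqref{eq:tube} therefore satisfies
\[
r\le\frac1{1-\eta}\biggl(\frac{2\mu L(n+3)^{3/2}}{3\beta}+\sigma\sqrt{\frac{2h}{3\beta t}}\biggr).
\]
As in~\cite{FBS26}, the variance term can be reduced through either $h$ or $t$.
\end{remark}

\begin{remark}[State-dependent variance]
An appendix of~\cite{FBS26} treats GD under the condition $s(x)^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2$. This implies Assumption~\ref{ass:var} with $\sigma=\sigma_0+\sigma_1\sup_k\|\nabla f(p_k)\|$ and $\tau=\sigma_1L$. Theorem~\ref{thm:tube} thus covers that setting for all four methods, once $t$ is large enough that $\eta<1$.
\end{remark}

\begin{remark}[The perturbation bounds]
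Let $\rho<1$ and $s\le\sigma$ on $\R^n$. Lemmas~2--5 of~\cite{FBS26} state that the perturbation of the averaged dynamics, whose norm is $\|q_k\|=h\|\nabla f(E\tilde p_k)-E\nabla f_\mu(\tilde p_k)\|$, is bounded by $Q$. Our induction recovers these too. Let $F_\mu$ be the map~\eqref{eq:FO} with $f_\mu$ in place of $f$. Since $F_\mu(x,y)=E\,F(x+\mu u,y+\mu u)$, it satisfies~\eqref{eq:lip}. Take its trajectory, with query points $p_k^\mu$, as the reference in the proof of Theorem~\ref{thm:tube}. The bias term disappears, and we get $\rms{\tilde p_k-p^\mu_k}\le(1+2\theta)\omega\sigma$. The mean is the best constant approximation in mean square, so
\[
\|q_k\|\le hb+hL\rms{\tilde p_k-E\tilde p_k}\le hb+(1+2\theta)hL\omega\sigma\le Q .
\]
\end{remark}

\begin{remark}[Continuity at the equilibrium]\label{rem:cont}
Take $n=1$, $z^e=0$, $R=1$ and $V(z)=\min\{z^2,(z-3)^2\}$. Let $w(0)=0$ and $w(z)=3$ for $z\ne0$. The Lyapunov inequalities of Theorem~\ref{thm:ISS} hold with $\alpha_i(a)=a^2$, but no unperturbed solution with $z_0\neq0$ converges to $0$.
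\end{remark}

\end{document}
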